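# A Cube-Root Threshold for Distributionally Robust Multivariate Linear Regression under the Wasserstein Metric

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how accurately the Wasserstein *Distributionally Robust Optimization (DRO)* problem for *Multivariate Linear Regression (MLR)* with $K$ responses can be solved in polynomial time. The known relaxation by the column matrix norm can lose a factor of order $\sqrt K$. We prove that a polynomial loss is unavoidable. Under the randomized Exponential Time Hypothesis, no efficient method evaluates or minimizes the worst-case $\ell_1$ loss within a factor $K^{1/3-\delta}$, even for an explicit group norm and coefficients in $\{0,\pm1\}$. For every absolute norm and any number of predictors, we give an algorithm that attains $O(K^{1/3})$ against such coefficients, and more generally against coefficients of bounded flatness. For the Euclidean loss the threshold is $K^{1/4}$, with no restriction on the coefficients.**

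## I. INTRODUCTION

We consider the regression of $K$ responses $\mathbf y$ on $p$ predictors $\mathbf x$ through a coefficient matrix $\mathbf B\in\mathbb R^{p\times K}$. To protect the fit against perturbed data, Chen and Paschalidis [1] proposed to minimize

$$R(\mathbf B)\triangleq\sup_{\mathbb Q\in\Omega}\mathbb E^{\mathbb Q}\|\mathbf y-\mathbf B'\mathbf x\|_1. \tag{1}$$

Here $\Omega$ contains the distributions on $\mathbb R^{p+K}$ within order-1 Wasserstein distance $\epsilon>0$ of the empirical distribution of $N$ samples. The transport cost may be any *absolute* norm, that is, any norm unaffected by the signs of the coordinates.

They replace (1) by a regression regularized with a *column matrix norm*, and [2] extends this to other losses. The replacement can overestimate $R$ by a factor of order $\sqrt K$. It is natural to ask whether a better regularizer, a semidefinite program or some other method could remove this factor.

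Earlier answers concern particular norms. The $\ell_1$ metric gives an exact linear program [4]. In general the exact regularizer is an operator norm, and semidefinite programming approximates it within a constant for $\ell_r$ metrics with $r\ge2$ [5]. The optimal constant is known for $r=2$ [6], and constant factors extend to wider families of norms [7]. For $1<r<2$, constant and almost polynomial factors are ruled out [8]. To our knowledge, no published lower bound for (1) with an explicit norm reaches a fixed power of $K$. Moreover, hardness of evaluating a regularizer does not by itself prevent one from finding a good coefficient matrix.

In this paper we rule out the factor $K^{1/3-\delta}$ for both evaluation and training. We also give an algorithm with the same exponent for flat coefficient matrices, a class that contains our hard instances.

The lower bound encodes a formula by low-degree polynomials. A predictor is a candidate restriction of these polynomials to a hyperplane, and a response reads their derivatives at a random point. Several ingredients come from earlier work:

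- Dinur and Manurangsi [9] used subexponential alphabets to obtain polynomial gaps.
- Our encoding follows the algebraic proof systems of [10], with many polynomials in parallel as in [11].
- The consistency argument is that of Raz and Safra [12].
- The differential-equation argument is due to Kopparty [13] and to Kalev and Ta-Shma [14].

The new step is to test consistency on *lines* and then pass from lines to *points* through derivatives, with almost no loss. A direct second-moment bound at points gives only the exponent $1/4$. Our algorithm uses columns as test vectors, an idea found in [15, 16].

Section II states the results. Section III presents the algorithm, Section IV proves the lower bound, and Section V concludes.

**Notational conventions:** Vectors and matrices are bold, and a prime denotes the transpose. The transport norm is $\|\cdot\|$ and its dual is $\|\cdot\|_*$. Both are monotone in the absolute values of the coordinates. We write $\mathbf a_j$ for column $j$ of $\mathbf A$, and $\mathbf A_{\mathcal S}$ for $\mathbf A$ with the columns outside $\mathcal S$ set to zero. A matrix is *ternary* if its entries lie in $\{0,\pm1\}$. To *estimate $v$ within $\alpha$* is to return a number in $[v,\alpha v]$.

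## II. FORMULATION

### A. The Exact Regularizer

Let $L(\mathbf B)$ be the empirical loss and put $\tilde{\mathbf B}=(-\mathbf B',\mathbf I_K)$. For a convex Lipschitz loss on the whole space, the worst-case loss equals the empirical loss plus $\epsilon$ times the Lipschitz constant [3, Theorem 6.3]. Hence

$$R(\mathbf B)=L(\mathbf B)+\epsilon\,\kappa(\tilde{\mathbf B}),\qquad \kappa(\mathbf A)\triangleq\max_{\|\mathbf z\|\le1}\|\mathbf A\mathbf z\|_1=\max_{\|\boldsymbol\sigma\|_\infty\le1}\|\mathbf A'\boldsymbol\sigma\|_*. \tag{2}$$

Since the norm is absolute, $\kappa(\mathbf A_{\mathcal S})\le\kappa(\mathbf A)$. For $t\in\{1,2,\infty\}$ define

$$\|\mathbf A\|_{(t)}\triangleq\big\|(\|\mathbf a_j\|_t)_j\big\|_*.$$

The regularizer of [1] is $\|\tilde{\mathbf B}\|_{(1)}$.

**Lemma II.1.** *Every matrix $\mathbf A$ with $K$ rows satisfies*

$$\|\mathbf A\|_{(2)}/\sqrt2\le\kappa(\mathbf A)\le\|\mathbf A\|_{(1)}\le\sqrt{2K}\,\kappa(\mathbf A).$$

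*Proof.* For uniform random signs $\boldsymbol\sigma$, the inequalities of Jensen and Khintchine give

$$\mathbb E\|\mathbf A'\boldsymbol\sigma\|_*\ge\big\|(\mathbb E|\boldsymbol\sigma'\mathbf a_j|)_j\big\|_*\ge\|\mathbf A\|_{(2)}/\sqrt2.$$

The second claim is the triangle inequality. The third follows from the first and $\|\mathbf a_j\|_1\le\sqrt K\|\mathbf a_j\|_2$. □

*Remark 2.1:* Theorem II.3 of [1] states that $\kappa(\tilde{\mathbf B})=\|\tilde{\mathbf B}\|_{(1)}$, but only the inequality holds. For the Euclidean metric and a $K\times K$ Hadamard matrix $\mathbf B$, the two sides are $\sqrt{K^2+K}$ and $\sqrt{K^3+K}$.

### B. The Threshold

**Definition 1** (Group Norm). *Partition the predictors into groups $\mathbf x^1,\dots,\mathbf x^G$. The $(1,r)$ group norm is*

$$\|(\mathbf x,\mathbf y)\|=\big\|(\|\mathbf x^1\|_1,\dots,\|\mathbf x^G\|_1,\|\mathbf y\|_1)\big\|_r.$$

For $r=1$ this is the $\ell_1$ norm, and minimizing (1) is a linear program.

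**Definition 2** (Flatness). *For $\Lambda\ge1$, the matrix $\mathbf B$ is $\Lambda$-flat if each of its rows $\mathbf a$ satisfies $\|\mathbf a\|_1\|\mathbf a\|_\infty\le\Lambda\|\mathbf a\|_2^2$.*

Ternary matrices are 1-flat, and they remain so when their rows are rescaled. Every matrix is $\sqrt K$-flat.

**Assumption A** (Randomized Exponential Time Hypothesis). *For some $\beta>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{\beta n})$.*

**Theorem II.2.** *Fix $r\in(1,\infty]$ and $0<\delta<1/3$, and let the transport cost be a $(1,r)$ group norm. Under Assumption A, no randomized polynomial-time algorithm performs any of the following tasks with probability at least $2/3$:*

*(a) estimate $R(\mathbf B)$ within $K^{1/3-\delta}$ for a given ternary $\mathbf B$;*

*(b) estimate $\min_{\mathbf B}R(\mathbf B)$ within $K^{1/3-\delta}$;*

*(c) output a real matrix $\hat{\mathbf B}$ with $R(\hat{\mathbf B})\le K^{1/3-\delta}R(\mathbf B)$ for all ternary $\mathbf B$.*

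Part (c) excludes, in particular, approximate minimizers of (1). The algorithmic results need only the following access to the norm.

**Assumption B.** *The norm is absolute. Values and subgradients of its dual are computable in polynomial time, and the logarithms of the norms of the coordinate vectors are polynomially bounded.*

**Theorem II.3.** *Under Assumption B, given $\Lambda\ge1$, one can in deterministic polynomial time:*

*(a) estimate $R(\mathbf B)$ within $3(\Lambda K)^{1/3}$ for any given $\Lambda$-flat $\mathbf B$;*

*(b) output $\hat{\mathbf B}$ with $R(\hat{\mathbf B})\le O((\Lambda K)^{1/3})R(\mathbf B)$ for all $\Lambda$-flat $\mathbf B$.*

Thus the exponent $1/3$ in Theorem II.2(a) and (c) is exact. For the Euclidean loss, which is used in [2], flatness is not needed.

**Theorem II.4.** *Replace the loss in (1) by $\|\mathbf y-\mathbf B'\mathbf x\|_2$. Under Assumption B, the function $R$ can be estimated at any $\mathbf B$, and minimized over all $\mathbf B$, within $O(K^{1/4})$ in polynomial time. Under Assumption A, neither task is possible within $K^{1/4-\delta}$ for any fixed $\delta>0$, even for $(1,\infty)$ group norms.*

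## III. THE ALGORITHM

For a matrix $\mathbf C$ with $K$ rows, let

$$\hat\kappa(\mathbf C)\triangleq\max_{j:\,\mathbf c_j\ne\mathbf 0}\frac{\|\mathbf C'\mathbf c_j\|_*}{\|\mathbf c_j\|_\infty},$$

with $\hat\kappa(\mathbf 0)=0$. This quantity is efficiently computable, and it is at most $\kappa(\mathbf C)$ by (2).

**Lemma III.1.** $\kappa(\mathbf C)^2\le K\,\|\mathbf C\|_{(\infty)}\,\hat\kappa(\mathbf C)$.

*Proof.* If $\|\mathbf z\|\le1$, then

$$\frac{\|\mathbf C\mathbf z\|_1^2}{K}\le\|\mathbf C\mathbf z\|_2^2=\sum_jz_j\,\mathbf c_j'\mathbf C\mathbf z\le\sum_j|z_j|\,\|\mathbf c_j\|_\infty\,\hat\kappa(\mathbf C)\le\|\mathbf C\|_{(\infty)}\hat\kappa(\mathbf C).\qquad□$$

*Proof of Theorem II.3.* Put $\gamma=(\Lambda K)^{1/3}$ and define the jointly convex function

$$\Psi(\mathbf B,\mathbf C)=L(\mathbf B)+\epsilon\max\Big\{\frac{\|\tilde{\mathbf B}-\mathbf C\|_{(1)}}{\sqrt2\,\gamma},\ \frac{\gamma\|\mathbf C\|_{(\infty)}}{\sqrt2\,\Lambda},\ \kappa(\mathbf C)\Big\}.$$

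Let $\hat\Psi\le\Psi$ be the same expression with $\hat\kappa$ in place of $\kappa$. If $t$ denotes the maximum in $\hat\Psi$, Lemmas II.1 and III.1 give

$$\kappa(\tilde{\mathbf B})\le\|\tilde{\mathbf B}-\mathbf C\|_{(1)}+\kappa(\mathbf C)\le(\sqrt2+2^{1/4})\gamma t.$$

Therefore

$$R(\mathbf B)\le3\gamma\,\hat\Psi(\mathbf B,\mathbf C)\quad\text{for all }\mathbf B,\mathbf C. \tag{3}$$

Now let $\mathbf B$ be $\Lambda$-flat, and let $\mathbf C$ retain the columns $\mathbf a$ of $\tilde{\mathbf B}$ with $\|\mathbf a\|_1>\gamma\|\mathbf a\|_2$. These columns satisfy $\|\mathbf a\|_\infty\le\Lambda\|\mathbf a\|_2/\gamma$. By Lemma II.1, all three terms in the maximum are at most $\kappa(\tilde{\mathbf B})$. So $\Psi(\mathbf B,\mathbf C)\le R(\mathbf B)$, and together with (3) this proves (a).

For (b), fix $\theta>0$ and run the ellipsoid method [17] on $\{\Psi\le\theta\}$. Stop as soon as the current point has $\hat\Psi\le\theta$. At any other point, freeze the maximizing test vector in $\hat\kappa$. This gives a computable convex minorant of $\Psi$ that exceeds $\theta$ at that point, and hence a separating hyperplane.

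If $\theta\ge2\min\Psi$, then by (3) and Assumption B the sublevel set lies between two balls whose radii have polynomially bounded logarithms. The method therefore stops in polynomial time. Trying powers of two for $\theta$ yields a point with $\hat\Psi\le4\min\Psi$, and (3) completes the proof. □

## IV. THE LOWER BOUND

By the sparsification lemma [18], it suffices to decide in time $2^{o(n)}$ the satisfiability of a 3-CNF formula $\varphi$ with at most $n$ variables, each occurring $O(1)$ times. We take $n$ large. Implied constants may depend on $r$, $\delta$ and the occurrence bound. Set

$$\nu=2+2\Big\lceil\frac1{r-1}\Big\rceil,\quad c=3\nu+3,\quad s=\Big\lceil\frac4\delta\Big\rceil,\quad h=\lfloor n^{1/(8c)}\rfloor,\quad d=8ch,$$

where $\nu=2$ if $r=\infty$. Let $\mathbb F$ be a prime field of order $q\in[n^{5/\delta},2n^{5/\delta}]$. Identify $\mathbb F^c$ with the field of order $q^c$, and fix an element $\lambda$ of that field outside $\mathbb F$.

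A *tag* is an assignment to the first $\lceil n/h\rceil$ variables, or to all variables if there are fewer. It is *good* if it extends to a satisfying assignment, and *bad* otherwise.

### A. Encoding the Formula

Place each clause $C$ and each variable $v$ at an independent uniform point $\mathbf g_C$ or $\mathbf g_v$ of the grid $\{0,\dots,h-1\}^c\subset\mathbb F^c$. With probability $1-o(1)$:

- each grid point receives $O(n/h^c)$ objects;
- each ordered pair of grid points receives $O(n/h^{2c})$ clause–variable incidences.

Indeed, bounded occurrence makes the variance of each count at most a constant times its mean. Chebyshev's inequality and a union bound then give failure probability $O(h^{4c}/n)$. Fix such a placement.

We can now split the incidences $(C,v)$ into $O(n/h^c)$ *channels*. Within a channel, the displacement $\mathbf t=\mathbf g_v-\mathbf g_C$ is constant and the points $\mathbf g_C$ are distinct. Give the clauses and variables indices $j(C)$ and $j(v)$ from two disjoint ranges of size $O(n/h^c)$, so that objects at the same point have different indices.

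Number the satisfying local assignments of each clause by distinct elements of $\{1,\dots,7\}$. Given a tag, let $\mathcal I_C$ contain the numbers of those that agree with it. For an incidence $e=(C,v)$, choose a polynomial $P_e$ of degree at most 6 that maps the number of a local assignment to its value at $v$. Put

$$\Phi_e(X,Y)=\Big(\prod_{i\in\mathcal I_C}(X-i),\ Y-P_e(X)\Big).$$

Let $\Pi_{\mathbf g}$ be the Lagrange polynomial of the grid point $\mathbf g$, and let $Z(X)=\prod_{i=0}^{h-1}(X-i)$. For each channel $\mathcal E$, with displacement $\mathbf t$, consider the equation

$$\sum_{e=(C,v)\in\mathcal E}\Pi_{\mathbf g_C}(\mathbf u)\,\Phi_e\big(f_{j(C)}(\mathbf u),\,f_{j(v)}(\lambda(\mathbf u+\mathbf t))\big)=\sum_{i=1}^cZ(u_i)\,W_{\mathcal E,i}(\mathbf u). \tag{4}$$

The unknowns are the polynomials $f_j$ and the pairs of polynomials $W_{\mathcal E,i}$, all of degree at most $d$. There are $O(n/h^c)$ of them. Collect them in a tuple $\mathbf f$, and append the bits of the tag as constant components. The tuple has at most $n$ components.

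**Lemma IV.1.** *A tag is good if and only if some tuple with that tag satisfies every equation (4) identically.*

*Proof.* Given a satisfying assignment that extends the tag, interpolate the local assignment numbers as $f_{j(C)}(\mathbf g_C)$ and the variable values as $f_{j(v)}(\lambda\mathbf g_v)$, with degree less than $ch$. The left side of (4) then has degree at most $d$ and vanishes on the grid. Division by $Z(u_1),\dots,Z(u_c)$ supplies the $W_{\mathcal E,i}$.

Conversely, evaluating (4) at $\mathbf g_C$ gives $\Phi_e(f_{j(C)}(\mathbf g_C),f_{j(v)}(\lambda\mathbf g_v))=0$ for every incidence. The clauses thus carry satisfying local assignments that agree with each other and with the tag. □

Let $\mathcal H$ be the set of affine hyperplanes of $\mathbb F^c$, and put $G=|\mathcal H|\ge q^c$. Write $\phi_H$ for an affine function whose zero set is $H$.

A *label* for $H$ is a tuple as above, taken modulo $\phi_H^{s+1}$, that satisfies each equation (4) at all $\mathbf u$ for which both $\mathbf u$ and $\lambda(\mathbf u+\mathbf t)$ lie in $H$. A label is good or bad according to its tag. At each $\mathbf u\in H$ it has a well-defined Taylor expansion to order $s$, which we call its *jet* at $\mathbf u$.

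Modulo $\phi_H^{s+1}$, a polynomial of degree at most $d$ has $O(h^{c-1})$ coefficients. The total number $p$ of pairs (hyperplane, label) therefore satisfies

$$p\le2^{O(n\log n/h)}=2^{o(n)},$$

and all pairs can be listed in time $2^{o(n)}$. If some hyperplane has no label, then $\varphi$ is unsatisfiable and we stop.

### B. Bad Labels Are Rarely Consistent

Assign a bad label $\mathbf f_H$ to each member of some subset of $\mathcal H$. Call two labeled hyperplanes *adjacent* if they have independent normals and their labels take the same values on the intersection.

**Lemma IV.2.** *Fewer than a fraction $\eta=q^{-\nu}$ of the pairs in $\mathcal H^2$ are adjacent.*

*Proof.* Suppose otherwise. We construct a global tuple and show that it satisfies (4).

*Step 1: an almost complete neighborhood.* Call two labeled hyperplanes $H,H^*$ a *conflict* if they have independent normals but are not adjacent. A common neighbor of a conflict is of one of two kinds.

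- Its normal lies in the span of their normals. There are at most $2q^2$ such hyperplanes.
- It meets $H\cap H^*$ in one of the at most $d$ hyperplanes of that flat on which $\mathbf f_H-\mathbf f_{H^*}$ vanishes. Each of these lies in at most $2q^2$ members of $\mathcal H$.

So the common neighbors of a conflict have density at most $2(d+1)q^{2-c}$.

At least a fraction $\eta/2$ of the hyperplanes have neighborhoods of density at least $\eta/2$. By averaging, one such neighborhood $\mathcal N$ has conflicts on at most a fraction

$$16(d+1)q^{2-c}\eta^{-3}=16(d+1)/q$$

of its pairs. All labels in $\mathcal N$ carry the same bad tag.

Draw $H_1,\dots,H_{d+1},H$ independently from $\mathcal N$. A draw has its normal in the span of two given normals with probability at most $4q^{2+\nu-c}\le1/q$. Hence, with probability $1-O(d^3/q)$, the draws are pairwise adjacent and any three of their normals are independent. Fix $H_1,\dots,H_{d+1}$ for which this holds for at least half of all $H\in\mathcal N$.

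*Step 2: gluing.* Suppose a tuple $\mathbf f$ of degree at most $d$ agrees with the labels on $H_1,\dots,H_{i-1}$. On $H_i$, the difference $\mathbf f_{H_i}-\mathbf f$ vanishes on $i-1$ distinct hyperplanes. As $d<q$, it is divisible there by $\prod_{j<i}\phi_{H_j}$. Extend the quotient to $\mathbb F^c$ without raising its degree, multiply by this product, and add the result to $\mathbf f$.

By induction, $\mathbf f$ agrees with the labels on $H_1,\dots,H_{d+1}$. For each of the hyperplanes $H$ above, $\mathbf f_H-\mathbf f$ vanishes on $d+1$ distinct hyperplanes of $H$, and so on all of $H$. Thus $\mathbf f$ agrees with the labels on at least a fraction $\eta/4$ of $\mathcal H$.

*Step 3: the equations hold.* Suppose $\mathbf f$ violates one of the identities (4). The map $\mathbf u\mapsto\lambda(\mathbf u+\mathbf t)$ has a fixed point $\mathbf u_0$, and it sends $\mathbf u_0+\mathbf v$ to $\mathbf u_0+\lambda\mathbf v$. Both sides of (4) have degree at most $8d$, so the equation fails at $\mathbf u_0+\mathbf v$ for at least $q^c/2$ nonzero vectors $\mathbf v$.

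For a uniformly random affine function $\phi$, let $Y$ count those $\mathbf v$ with

$$\phi(\mathbf u_0+\mathbf v)=\phi(\mathbf u_0+\lambda\mathbf v)=0.$$

Then $\mathbb EY\ge q^{c-2}/2$. The events for $\mathbf v$ and $\mathbf w$ are independent unless $(a_1+a_2\lambda)\mathbf v=(a_3+a_4\lambda)\mathbf w$ for some nonzero $(a_1,\dots,a_4)\in\mathbb F^4$. Since $\lambda\notin\mathbb F$, both factors must then be nonzero, which leaves at most $q^4$ choices of $\mathbf w$ for each $\mathbf v$. Hence $\operatorname{Var}Y\le q^4\,\mathbb EY$ and $\mathbb P(Y=0)\le2q^{6-c}$.

Conditioning on $\phi$ being nonconstant, we find that at most a fraction $4q^{6-c}\le4\eta/q$ of the hyperplanes contain no violating pair of points. Some hyperplane on which $\mathbf f$ agrees with the label therefore contains such a pair, contrary to the definition of a label.

So $\mathbf f$ satisfies every identity (4). By Lemma IV.1 its tag is good, a contradiction. □

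### C. From Lines to Points

The next lemma is an $\ell_2$ form of the expansion property of multiplicity codes [13, 14]. For a tuple $\mathbf g$ of univariate polynomials, put $J_\xi\mathbf g=(\mathbf g^{(0)}(\xi),\dots,\mathbf g^{(s)}(\xi))$. For a measure $\mu$ on tuples, $J_\xi\mu$ denotes the image measure. Norms of measures are the norms of their vectors of masses.

**Lemma IV.3.** *Let $\mu$ be a nonnegative measure on $b$-tuples of polynomials in $\mathbb F[X]$ of degree at most $d$, where $b\le n$. For uniform $\xi\in\mathbb F$,*

$$\mathbb E_\xi\|J_\xi\mu\|_2\le\|\mu\|_2+O(n^2q^{\delta-1})\,\|\mu\|_1.$$

*Proof.* Normalize so that $\|\mu\|_1=1$. Call a value of $J_\xi$ *heavy* if it has mass at least $q^{-2}$. The other values contribute at most $1/q$ to $\|J_\xi\mu\|_2$.

Over all $\xi$ there are at most $q^3$ heavy values. Their components form at most $bq^3\le q^4$ points of $\mathbb F^{s+1}$. By counting coefficients, some nonzero polynomial $Q_0(Y_0,\dots,Y_s)$, of degree at most $m=\lceil q^{4/(s+1)}\rceil$ in each variable, vanishes at all these points.

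Obtain $Q_{i+1}$ by differentiating $Q_i$ with respect to the highest-indexed variable that occurs in it. Since $m<q$, the sequence ends at a nonzero constant.

For a scalar polynomial $g$, write $Q_i[g]=Q_i(g^{(0)},\dots,g^{(s)})$, and let $i(g)$ be the first $i$ with $Q_i[g]\not\equiv0$. Call $\xi$ *regular* for $g$ if $Q_{i(g)}[g](\xi)\ne0$, and regular for a tuple if it is regular for every component. A tuple has at most $b(s+1)md=O(n^2q^\delta)$ irregular points. So the tuples for which $\xi$ is irregular have expected mass $O(n^2q^{\delta-1})$.

It remains to show that $J_\xi$ is injective on the tuples that are regular at $\xi$ and have a heavy image. Their contribution is then at most $\|\mu\|_2$.

Let $g$ and $\bar g$ be corresponding components of two such tuples with the same image. By regularity, $i(g)$ is the first $i$ with $Q_i(J_\xi g)\ne0$. Hence $i(g)=i(\bar g)=i$, and heaviness gives $i\ge1$. In particular,

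$$Q_{i-1}[g]\equiv Q_{i-1}[\bar g]\equiv0.$$

Let $Y_l$ be the highest variable of $Q_{i-1}$. If $g\ne\bar g$, their difference vanishes at $\xi$ to some exact order $k$, with $s<k\le d<q$. Taylor expansion gives

$$Q_{i-1}[\bar g]-Q_{i-1}[g]\equiv Q_i[g]\cdot(\bar g-g)^{(l)}\pmod{(X-\xi)^{k-l+1}}.$$

The left side is zero, while the right side vanishes at $\xi$ to order exactly $k-l$. This contradiction proves $g=\bar g$. □

### D. The Coefficient Matrix

Take one predictor for each pair $(H,\mathbf f)$ of a hyperplane and a label, and one group for each hyperplane. Take $K=q^3$ responses. For each $k\le K$, independently draw a uniform point $\mathbf u_k\in\mathbb F^c$ and a uniform function $\chi_k$ from jets to $\{\pm1\}$. Only the values of $\chi_k$ that are used need to be generated. Define the ternary $K\times p$ matrix

$$A_{k,(H,\mathbf f)}=\begin{cases}\chi_k(\text{jet of }\mathbf f\text{ at }\mathbf u_k),&\mathbf u_k\in H,\\0,&\text{otherwise.}\end{cases}$$

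For matrices with $p$ columns, $\kappa$ refers to the group norm restricted to the predictors. Put $\omega=q^2/2$ and $V=\omega G^{1-1/r}$. Let $U$ be an integer between $n^3q^{1+\delta}G^{1-1/r}$ and twice this number.

**Theorem IV.4.** *With probability $1-o(1)$, every column of $\mathbf A$ has at most $2q^2$ nonzero entries, and:*

*(i) If $\varphi$ is satisfiable, there are a sign vector $\boldsymbol\sigma$ and a set $\mathcal T$, containing one column from each group, with $\boldsymbol\sigma'\mathbf a_j\ge\omega$ for all $j\in\mathcal T$. In particular, $\kappa(\mathbf A)\ge V$.*

*(ii) $\kappa(\mathbf A_{\mathcal S})\le U$ for every set $\mathcal S$ of columns with bad labels.*

*Proof.* By Chernoff's bound, with probability $1-o(1)$ every hyperplane contains between $q^2/2$ and $2q^2$ of the points $\mathbf u_k$. For (i), take a solution $\mathbf f$ of (4), let $\mathcal T$ consist of the labels it induces, and let $\sigma_k$ be the value of $\chi_k$ on its jet at $\mathbf u_k$.

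For (ii), let $\mathcal X$ be the part of the unit ball supported on the bad columns. We first bound $\mathbb E|(\mathbf A\mathbf x)_k|$ for a fixed $\mathbf x\in\mathcal X$. By convexity, we may assume that $\mathbf x$ uses at most one label $\mathbf f_H$ per group. Write its coefficient as $\pm G^{-1/r}w_H$, where $w\ge0$ has $L_r$ norm at most one under the uniform distribution on $\mathcal H$. Each point lies on $G/q$ hyperplanes, so

$$(\mathbf A\mathbf x)_k=\frac{G^{1-1/r}}q\ \mathbb E_{H\ni\mathbf u_k}\big[\pm w_H\,\chi_k(\text{jet of }\mathbf f_H\text{ at }\mathbf u_k)\big]. \tag{5}$$

Let $M=q^{\nu/2-1}$. For finite $r$ we have $\mathbb E_H[w_H\mathbf 1\{w_H>M\}]\le M^{1-r}\le1/q$, and for $r=\infty$ no weight exceeds $M$. We set the weights above $M$ to zero. This changes the expected absolute value of the average in (5) by at most $1/q$.

Define a measure on jets by

$$\pi_{\mathbf u}(\cdot)=\mathbb E_{H\ni\mathbf u}\big[w_H\mathbf 1\{\text{jet of }\mathbf f_H\text{ at }\mathbf u\in\cdot\}\big].$$

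Given $\mathbf u_k=\mathbf u$, independence of the signs bounds the expected absolute value of the average in (5) by $\|\pi_{\mathbf u}\|_2$. Similarly, for each line $\ell$ with a fixed affine parametrization, define a measure on univariate tuples by

$$\mu_\ell(\cdot)=\mathbb E_{H\supset\ell}\big[w_H\mathbf 1\{\mathbf f_H|_\ell\in\cdot\}\big].$$

A uniform hyperplane through $\mathbf u$ can be drawn by first drawing a uniform line through $\mathbf u$. The jet at $\mathbf u$ determines the derivatives along that line, and merging masses cannot decrease an $\ell_2$ norm. Convexity and Lemma IV.3 therefore give

$$\mathbb E_{\mathbf u}\|\pi_{\mathbf u}\|_2\le\mathbb E_{\ell,\xi}\|J_\xi\mu_\ell\|_2\le\mathbb E_\ell\|\mu_\ell\|_2+O(n^2q^{\delta-1}), \tag{6}$$

where we used $\mathbb E_\ell\|\mu_\ell\|_1=\mathbb E_Hw_H\le1$.

To bound the first term, draw two independent hyperplanes through a uniform line $\ell$. They coincide with probability at most $q^{2-c}$. Otherwise they form a uniform pair with independent normals, whose law has density at most 2 on $\mathcal H^2$, and $\ell$ is a uniform line in their intersection.

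If the pair is a conflict, the two labels agree on $\ell$ with probability at most $(d/q)^2$. This follows from the Schwartz–Zippel bound applied to two distinct random points of the intersection. With Lemma IV.2 we obtain

$$\mathbb E_\ell\|\mu_\ell\|_2^2\le M^2(q^{2-c}+2\eta)+2(d/q)^2(\mathbb E_Hw_H)^2\le5d^2/q^2. \tag{7}$$

Combining (5)–(7) and summing over the $q^3$ rows yields

$$\sup_{\mathbf x\in\mathcal X}\mathbb E\|\mathbf A\mathbf x\|_1=O(n^2q^{1+\delta}G^{1-1/r}).$$

The rows are independent. Symmetrization and contraction [19, Chapters 4 and 6] give, for independent uniform signs $\boldsymbol\varepsilon$,

$$\mathbb E\sup_{\mathbf x\in\mathcal X}\|\mathbf A\mathbf x\|_1\le\sup_{\mathbf x\in\mathcal X}\mathbb E\|\mathbf A\mathbf x\|_1+4\,\mathbb E\|\mathbf A'\boldsymbol\varepsilon\|_*.$$

Each $\boldsymbol\varepsilon'\mathbf a_j$ is a sum of independent centered variables bounded by one, with total variance $q^2$. Since $\log p\le n$, Bernstein's inequality gives

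$$\mathbb E\|\mathbf A'\boldsymbol\varepsilon\|_*\le G^{1-1/r}\,\mathbb E\max_j|\boldsymbol\varepsilon'\mathbf a_j|=O(q\sqrt n\,G^{1-1/r}).$$

Markov's inequality now proves (ii). □

### E. Hardness of Evaluation and Training

*Proof of Theorem II.2.* Assume the conclusions of Theorem IV.4, and put $\alpha=\lceil K^{1/3-\delta}\rceil$. Since $q^\delta\ge n^5$,

$$\alpha U\le V/n^2. \tag{8}$$

For the group norm, $\kappa(\mathbf B')\le\kappa(\tilde{\mathbf B})\le\kappa(\mathbf B')+1$. We take $\epsilon=1$ throughout.

*(a)* Use the single sample $(\mathbf 0,\mathbf 0)$ and $\mathbf B=\mathbf A'$. Then $R(\mathbf B)\ge V$ if $\varphi$ is satisfiable. Otherwise all labels are bad, and $R(\mathbf B)\le2U$. By (8), an estimate within $\alpha$ distinguishes the two cases, in total time $2^{o(n)}$.

*(b)* For a set $\mathcal S$ of columns and $\rho>0$, take the $p$ samples $\mathbf x_j=p\rho\,\mathbf e_j$, $\mathbf y_j=\mathbf A_{\mathcal S}\mathbf x_j$. With $\boldsymbol\Delta=\mathbf A_{\mathcal S}-\mathbf B'$, equation (2) becomes

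$$R(\mathbf B)=\rho\sum_j\|\boldsymbol\Delta_j\|_1+\kappa(\tilde{\mathbf B}). \tag{9}$$

Take all columns and $\rho=1$. Since $\kappa(\boldsymbol\Delta)\le\sum_j\|\boldsymbol\Delta_j\|_1$, the optimal value lies in $[\kappa(\mathbf A),\kappa(\mathbf A)+1]$. The argument of (a) applies.

*(c)* Suppose such a training algorithm exists, and let $\varphi$ be satisfiable. We use the columns that the algorithm modifies to locate a good tag. Let $D=n^{O(1)}$ be an integer bound on all $\|\mathbf a_j\|_1$, and put $\Theta=12\alpha Dn$.

Starting with the set of all columns, perform up to $n$ rounds, stopping if the current set $\mathcal S$ becomes empty. Each round consists of three steps.

1. Run the algorithm $n$ times on (9), with $\rho=\Theta U/(D|\mathcal S|)$.
2. In each run, flag the columns $j\in\mathcal S$ with $\|\boldsymbol\Delta_j\|_1\ge\omega/2$. Discard any run that flags more than $|\mathcal S|/(2n)$ columns.
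3. Replace $\mathcal S$ by the set of columns flagged in at least one remaining run.

Each round at least halves $\mathcal S$. As $p<2^n$, the set ends up empty.

Consider a round in which at most a fraction $1/\Theta$ of $\mathcal S$ is good. Deleting the good columns from $\mathbf A_{\mathcal S}$ gives a ternary coefficient matrix with $R\le U+(U+1)\le3U$. With probability at least $1-3^{-n}$, some run therefore returns $\hat{\mathbf B}$ with $R(\hat{\mathbf B})\le3\alpha U$. This run flags at most

$$\frac{6\alpha U}{\rho\omega}\le\frac{|\mathcal S|}{2n}$$

columns, so it is not discarded.

Suppose it leaves $k$ columns of $\mathcal T\cap\mathcal S$ unflagged. Each corresponding column of $\hat{\mathbf B}'$ has inner product at least $\omega/2$ with $\boldsymbol\sigma$. The indicator vector of these columns has norm at most $G^{1/r}$, so

$$\tfrac12k\omega G^{-1/r}\le\kappa(\hat{\mathbf B}')\le3\alpha U.$$

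By (8), $k\le6G/n^2$. Thus such a round removes at most $6G/n^2$ members of $\mathcal T$.

All $G$ members of $\mathcal T$ are removed within $n$ rounds. So, with probability $1-o(1)$, some round begins with more than a fraction $1/\Theta$ of good columns. A uniform column from a uniformly chosen round then has a good tag with probability $n^{-O(1)}$.

Substitute this tag into $\varphi$ and repeat the whole construction. After at most $h$ repetitions we have a full assignment, which is satisfying with probability $n^{-O(h)}=2^{-o(n)}$. Each attempt takes time $2^{o(n)}$, and its result can be checked. Making $2^{o(n)}$ attempts decides satisfiability, contrary to Assumption A. □

### F. The Euclidean Loss

*Proof of Theorem II.4.* Formula (2) now holds with $\kappa_2(\mathbf C)=\max_{\|\mathbf z\|\le1}\|\mathbf C\mathbf z\|_2$. Define

$$\hat\kappa_2(\mathbf C)=\max\Big\{\frac{\|\mathbf C\|_{(2)}}{\sqrt{2K}},\ \max_{j:\,\mathbf c_j\ne\mathbf 0}\frac{\|\mathbf C'\mathbf c_j\|_*}{\|\mathbf c_j\|_2}\Big\}.$$

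Lemma II.1 and $\kappa\le\sqrt K\kappa_2$ give $\hat\kappa_2\le\kappa_2$. The calculation in Lemma III.1 gives

$$\kappa_2(\mathbf C)^2\le\|\mathbf C\|_{(2)}\,\hat\kappa_2(\mathbf C)\le\sqrt{2K}\,\hat\kappa_2(\mathbf C)^2.$$

This proves the claim on estimation. The ellipsoid argument of Section III, applied with $\Psi=R$, proves the claim on minimization.

For hardness, take $r=\infty$ and a matrix $\mathbf A$ satisfying Theorem IV.4. For $\mathbf x\in\mathcal X$ we have $\|\mathbf A\mathbf x\|_\infty\le G/q$, and so

$$\|\mathbf A\mathbf x\|_2^2\le UG/q\le2n^3q^\delta G^2.$$

Let $\boldsymbol\Gamma$ be a $q^2\times q^3$ matrix of independent signs. We use $\boldsymbol\Gamma\mathbf A$, which has $K=q^2$ rows. Comparison with Gaussian variables and Chevet's inequality [19] give, for a standard Gaussian vector $\mathbf g$,

$$\mathbb E\sup_{\mathbf x\in\mathcal X}\|\boldsymbol\Gamma\mathbf A\mathbf x\|_2=O\Big(q\sup_{\mathbf x\in\mathcal X}\|\mathbf A\mathbf x\|_2+\mathbb E\|\mathbf A'\mathbf g\|_*\Big)=O(n^{3/2}q^{1+\delta/2}G).$$

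Here $\mathbb E\|\mathbf A'\mathbf g\|_*=O(Gq\sqrt n)$, because $\|\mathbf a_j\|_2\le\sqrt2\,q$. So property (ii) holds for $\kappa_2$ and $\boldsymbol\Gamma\mathbf A$, with the same $U$, with probability $1-o(1)$.

By the Johnson–Lindenstrauss lemma for sign matrices [20], with probability $1-o(1)$ the map $\boldsymbol\Gamma/q$ preserves all inner products among $\boldsymbol\sigma$ and the $\mathbf a_j$, $j\in\mathcal T$, up to $O(\sqrt{\log q}/q)$ times the product of their lengths. The unit vector $\boldsymbol\Gamma\boldsymbol\sigma/\|\boldsymbol\Gamma\boldsymbol\sigma\|_2$ then has inner product at least $q^{3/2}/8$ with each such $\boldsymbol\Gamma\mathbf a_j$. This is property (i), with $\omega=\lfloor q^{3/2}/8\rfloor$ and $V=\omega G$.

For $\delta<1/6$, inequality (8) now holds with $\alpha=\lceil q^{1/2-3\delta}\rceil=\lceil K^{1/4-3\delta/2}\rceil$. The columns still have norm $n^{O(1)}$, so Section IV-E applies with Euclidean norms. As $\delta$ can be taken arbitrarily small, the theorem follows. □

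## V. CONCLUSIONS

Under the randomized Exponential Time Hypothesis, every efficient treatment of Wasserstein DRO for MLR over all absolute norms must lose a power of the number of responses. The loss appears as soon as the outer exponent of the group norm exceeds one. The optimal exponent is $1/3$ for the $\ell_1$ loss against coefficients of bounded flatness, and $1/4$ for the Euclidean loss against all coefficients.

Two questions remain open. For the $\ell_1$ loss against arbitrary coefficients, we only place the exponent between $1/3$ and the value $1/2$ attained by the column matrix norm. Also, our hard instances may have as many as $\exp(K^\delta)$ predictors, so they do not settle the case where $p$ is polynomial in $K$.
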